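\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\SVD}{SVD}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\br}{\mathbf r}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}

\title{A Short Proof of the Bias--variance Tradeoff in Tensor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=X^*+Z\in\R^{p_1\times p_2\times p_3}$, where $X^*$ has arbitrary Tucker rank and $Z$ has i.i.d.\ sub-Gaussian entries of scale $\kappa$. Under a spectral gap condition, \citet{kumar} show that the one-step higher-order SVD estimator $\widetilde X$ satisfies
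\[
\fn{\widetilde X-X^*}^2=O\Big(\kappa^2\Big\{r_1r_2r_3+\sum_{k=1}^3p_kr_k\Big\}+\xi_{(r_1,r_2,r_3)}^2\Big)
\]
with high probability, where $\xi_{(r_1,r_2,r_3)}$ is the distance from $X^*$ to the tensors of the target rank. We give a short, self-contained proof that uses no perturbation theorem for singular subspaces. The main step is a matrix inequality: up to the bias, the initial spectral projection keeps a fixed fraction of the signal, even after the signal is projected in the other modes in a data-dependent way. The proof also shows that the spectral gap is unnecessary. A lower bound on the $r_k$th singular value of each unfolding suffices, at a threshold that does not depend on the ranks.
\end{abstract}

\section{Introduction}
Projection onto a few estimated directions is a standard way to denoise matrices and multiway arrays \citep{kolda}. When the signal has full rank, the number of directions governs two errors: the signal that is discarded and the noise that is kept.

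For matrices this tradeoff is easy to analyze, because the truncated SVD solves the rank-constrained least squares problem \citep{eckart}. In particular, a good approximation does not require a gap between singular values, although recovery of a singular subspace does \citep{drineas}.

For tensors, least squares is usually replaced by the higher-order SVD (HOSVD) and its refinement by orthogonal iteration \citep{hosvd,hooi}. For signals of exactly low Tucker rank, \citet{zhangxia} obtain optimal rates for the iteration, and \citet{luo} show that one step from a good initialization is enough. \citet{leewang} study the one-step estimator for high-rank latent variable tensors. The main theorem of \citet[Theorem~3]{kumar} gives a bias--variance bound for it whenever the unfoldings of the signal have large enough spectral gaps.

The proof of that theorem goes through subspace recovery. It extends the $\sin\Theta$ bound of \citet{caizhang} to matrices of arbitrary rank, and deduces that the initial angles are of order at most $(\max_kr_k)^{-1/2}$. It then splits signal and noise into Kronecker blocks and applies a projection bound derived from the inequalities of Mirsky and Weyl.

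Our proof needs none of these steps, because it never compares the initial subspaces with their population counterparts. The contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Matrix setting.} We show that the leading left singular projection of a noisy matrix can be removed from a Frobenius norm, at the price of a constant factor and the bias (Theorem~\ref{thm:matrix}).
\item \textbf{Tensor setting.} Two uses of this inequality and one least squares comparison give the bound of \citet{kumar} for all dimensions and ranks, under a weaker hypothesis (Theorem~\ref{thm:main}).
\item \textbf{Methodology.} We quote only the Eckart--Young theorem, the Courant--Fischer formula, and the scalar inequalities of Hoeffding and Bernstein. Everything else is proved in Appendices~\ref{app:matrix}--\ref{app:aux}.
\end{itemize}

\subsection{Notation}
\textbf{Matrices}: We write $\|\cdot\|$ for the Euclidean and operator norms, and $\fn{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. All projections are orthogonal. A matrix $M\in\R^{p\times n}$ has row space $\row(M)$ and singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, which are zero beyond its rank. For $r\le p$, the columns of $U=\SVD_r(M)$ are orthonormal eigenvectors of $MM^\top$ for its $r$ largest eigenvalues, in decreasing order. Ties may be broken arbitrarily. With $M_{(r)}=UU^\top M$, the Eckart--Young theorem states that
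\[
\xi_{(r)}(M):=\Big(\sum_{j>r}\sigma_j^2(M)\Big)^{1/2}=\fn{M-M_{(r)}}=\min_{\rank(A)\le r}\fn{M-A}.
\]

\noindent\textbf{Tensors}: The mode-$k$ unfolding of a tensor $B$ is $\M_k(B)$, and the mode-$k$ product is defined by $\M_k(B\times_kW)=W\M_k(B)$. For a projection $P_k$ on the $k$th mode we abbreviate $B\times_kP_k$ to $P_kB$. This is a projection on the space of tensors, and projections on different modes commute. For $j\ne k$, applying $P_j$ multiplies $\M_k(B)$ on the right by a projection. In particular, these maps do not increase the rank of any unfolding.

\medskip
\noindent\textbf{Random variables}: Let $\|z\|_{\psi_2}=\inf\{K>0:\mathbb E\exp(z^2/K^2)\le2\}$. For $\kappa>0$, a variable is $\mathrm{subGaussian}(0,\kappa^2)$ if it is centered and $\|z\|_{\psi_2}\le\kappa$. Its variance need not equal $\kappa^2$.

\medskip
\noindent\textbf{Universal constants}: The positive constant $C$ may change between occurrences. The constant $C_0$ is fixed by Theorem~\ref{thm:matrix}.

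\section{Spectral projections in matrix estimation}\label{sec:matrix}
Let $X^*$ be a deterministic matrix of arbitrary rank, and let
\begin{equation}\label{eq:matmodel}
Y=X^*+Z\in\R^{p\times n},\qquad Z_{ij}\overset{\mathrm{i.i.d.}}{\sim}\mathrm{subGaussian}(0,\kappa^2).
\end{equation}

\begin{theorem}\label{thm:matrix}
There is a universal constant $C_0$ such that, under \eqref{eq:matmodel}, the following holds with probability at least $1-4e^{-p}$. For every $r$ with $\sigma_r^2(X^*)\ge C_0\kappa^2(\sqrt{pn}+p)$ and every projection $T$ on $\R^n$,
\begin{equation}\label{eq:key}
\fn{X^*T}\le4\fn{QX^*T}+4\,\xi_{(r)}(X^*),
\end{equation}
where $Q$ is the projection onto the column space of $\SVD_r(Y)$.
\end{theorem}

\noindent\textbf{Uniformity in Theorem~\ref{thm:matrix}.}
One event serves all $T$, so $T$ may depend on the noise. In the tensor setting, $T$ will be built from the estimated projections in the other two modes.

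\medskip
\noindent\textbf{Least squares.}
The second matrix fact we need is the familiar basic inequality. For any matrices $M$ and $A$ of the same size with $\rank(A)\le r$,
\begin{equation}\label{eq:basic}
\fn{D}^2\le2\langle M-A,D\rangle,\qquad\text{where }D=M_{(r)}-A.
\end{equation}
To see this, square and expand the Eckart--Young inequality $\fn{(M-A)-D}\le\fn{M-A}$.

\begin{remark}[The matrix tradeoff]
Take $M=Y$ and $A=X^*_{(r)}$ in \eqref{eq:basic}. Since $\rank(D)\le2r$, we have $\langle Z,D\rangle\le\sqrt{2r}\,\|Z\|\fn D$. Hence $\fn{Y_{(r)}-X^*}\le3\,\xi_{(r)}(X^*)+2\sqrt{2r}\,\|Z\|$ for every $Z$. This implies the matrix bound of \citet[Theorem~1]{kumar}, including its constant $2+\sqrt2$.
\end{remark}

\section{Bias--variance tradeoff in tensor estimation}\label{sec:tensor}
Now let $X^*$ be a deterministic tensor, and let
\begin{equation}\label{eq:model}
Y=X^*+Z\in\R^{p_1\times p_2\times p_3},\qquad Z_{ijl}\overset{\mathrm{i.i.d.}}{\sim}\mathrm{subGaussian}(0,\kappa^2).
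\end{equation}
A target rank is a triple $\br=(r_1,r_2,r_3)$ of integers with $1\le r_k\le p_k$. Algorithm~\ref{alg} is the estimator analyzed by \citet{kumar}.

\begin{algorithm}[H]
\caption{One-step HOSVD of $Y$ at target rank $\br$}\label{alg}
\begin{algorithmic}[1]
\State For $k=1,2,3$, set $U_k^{(0)}=\SVD_{r_k}(\M_k(Y))$.
\State For $k=1,2,3$, with $i<j$ the other two modes, set $U_k^{(1)}=\SVD_{r_k}\big(\M_k(Y)(U_i^{(0)}\otimes U_j^{(0)})\big)$.
\State Return $\widetilde X=Y\times_1P_1\times_2P_2\times_3P_3$, where $P_k=U_k^{(1)}U_k^{(1)\top}$.
\end{algorithmic}
\end{algorithm}

Let $\mathcal T_{\br}$ be the closed set of tensors $A$ with $\rank(\M_k(A))\le r_k$ for all $k$, and put
\[
\xi_{\br}=\min_{A\in\mathcal T_{\br}}\fn{X^*-A},\qquad d_{\br}=r_1r_2r_3+\sum_{k=1}^3p_kr_k,\qquad p_{\min}=\min_kp_k.
\]

\begin{theorem}\label{thm:main}
Under \eqref{eq:model}, the following holds with probability at least $1-14e^{-p_{\min}}$. For every target rank $\br$ such that
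\begin{equation}\label{eq:snr}
\sigma_{r_k}^2(\M_k(X^*))\ge\theta_k:=C_0\kappa^2\big(\sqrt{p_1p_2p_3}+p_k\big),\qquad k=1,2,3,
\end{equation}
the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\fn{\widetilde X-X^*}\le C\big(\kappa\sqrt{d_{\br}}+\xi_{\br}\big).
\end{equation}
\end{theorem}

\begin{remark}[Assumptions in Theorem~\ref{thm:main}]
Let $r_{\max}=\max_kr_k$. Theorem~3 of \citet{kumar} asserts \eqref{eq:main}, with probability at least $1-C_1p_1p_2p_3e^{-C_2p_{\min}}$, when
\[
\big\{\sigma_{r_k}(\M_k(X^*))-\sigma_{r_k+1}(\M_k(X^*))\big\}^2\ge C_{\mathrm{gap}}\kappa^2\Big(\sqrt{p_1p_2p_3\,r_{\max}}+r_{\max}\sum_{j=1}^3p_j\Big)
\]
for $k=1,2,3$ and a sufficiently large $C_{\mathrm{gap}}$. For $C_{\mathrm{gap}}\ge C_0$ this condition implies \eqref{eq:snr}. Theorem~\ref{thm:main} therefore contains their theorem, with $C_1=14$ and $C_2=1$.
\end{remark}

\noindent\textbf{Proof techniques.}
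Let $Q_k=U_k^{(0)}U_k^{(0)\top}$. The projection $P_1$ solves a least squares problem for $Q_2Q_3Y$, so \eqref{eq:basic} bounds $Q_2Q_3(I-P_1)X^*$. Theorem~\ref{thm:matrix} removes $Q_2$ and $Q_3$ from this expression. What remains is the signal lost in the first mode, and the other modes are symmetric.

The mode-by-mode error decomposition and the plan of undoing the initial projections come from \citet{zhangxia}. Measuring the noise by its largest correlation with a low-rank tensor follows \citet{luo}, whose argument is the closest to ours. Their Theorem~1 concerns exactly low-rank signals and assumes a bound on the initial angles. Treating the bias as noise there would require the least signal singular value to dominate the low-rank part of the residual, which the gap condition does not ensure. Our least squares step is a variant of the projection error bound of \citet{luohan}.

The new ingredient is \eqref{eq:key}, which takes the place of the angle bounds. Its proof centers the Gram matrix, as in \citet{caizhang}, and compares quadratic forms with a multiplicative and an additive error, as is common in randomized linear algebra \citep[e.g.][]{cohen}. The resulting pair of bounds \eqref{eq:split} is analogous to a rank-revealing factorization \citep{gu}.

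\begin{remark}[Unequal ranks]
Step~4 of the proof in \citet{kumar} multiplies an operator norm bound by $\sqrt{r_1}$. This produces a term $\kappa\sqrt{p_2r_1r_3/r_{\max}}$, which is not always $O(\kappa\sqrt{d_{\br}})$. For $\br=(m,1,m)$ and dimensions $(2m,m^2,2m)$ it equals $\kappa m^{3/2}$, while $d_{\br}=6m^2$. No such term arises from \eqref{eq:basic}, so unequal ranks need no separate treatment here.
\end{remark}

If \eqref{eq:snr} fails, the same proof loses only the singular values below the threshold.

\begin{corollary}[Arbitrary signals]\label{cor}
Under \eqref{eq:model}, with probability at least $1-14e^{-p_{\min}}$, every target rank $\br$ satisfies
\[
\fn{\widetilde X-X^*}\le C\big(\kappa\sqrt{d_{\br}}+\xi_{\br}+\omega_{\br}\big),\qquad
\omega_{\br}^2=\max_k\sum_{j\le r_k}\sigma_j^2(\M_k(X^*))\,\mathbf 1\{\sigma_j^2(\M_k(X^*))<\theta_k\}.
\]
\end{corollary}

\section{Discussion}
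One-step HOSVD does not need its initialization to recover a prescribed subspace. It is enough that the initial projections satisfy \eqref{eq:key}, and this follows from a rough comparison of two quadratic forms. This observation both shortens the proof and removes the gap. Corollary~\ref{cor} also covers overestimated ranks, since zero singular values contribute nothing to $\omega_{\br}$. The minimax lower bounds of \citet{kumar} are separate results, which we have not revisited.

\medskip
\noindent\textbf{Future work.}
\emph{(i) Unequal variances.} The proof uses only that the noise entries are independent and $\mathrm{subGaussian}(0,\kappa^2)$ with a common variance. Without a common variance, centering the Gram matrix can change its eigenvectors, so another initialization may be needed. \emph{(ii) Higher orders.} For a tensor of order $m$, removing $m-1$ projections by \eqref{eq:key} costs a factor $4^{m-1}$. We have not tried to optimize this dependence on $m$.

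\appendix

\section{Proofs in Section~\ref{sec:matrix}}\label{app:matrix}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Write $X=X^*$, $\xi=\xi_{(r)}(X)$ and $\nu=\mathbb EZ_{11}^2$. Put
\[
a=\sup\{\|Zv\|:v\in\row(X),\ \|v\|\le1\},\qquad b=\|ZZ^\top-n\nu I\|.
\]
By Lemma~\ref{lem:noise}(a) and (b), we can choose the universal constant $C_0$ so that
\[
2a^2+b\le\eta:=\tfrac16C_0\kappa^2(\sqrt{pn}+p)
\]
with probability at least $1-4e^{-p}$. We work on this event, which involves neither $r$ nor $T$. The hypothesis on $r$ reads $\sigma_r^2(X)\ge6\eta$.

\medskip
\noindent\textbf{Step 1.} The matrix $G=YY^\top-n\nu I$ has the same eigenvectors as $YY^\top$, in the same order. For every unit vector $u$ we have $X^\top u\in\row(X)$, so expanding $YY^\top$ gives
\begin{equation}\label{eq:forms}
\big|u^\top Gu-\|X^\top u\|^2\big|\le2a\|X^\top u\|+b\le\tfrac12\|X^\top u\|^2+\eta.
\end{equation}
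Let $\mu$ be the $r$th largest eigenvalue of $G$. On the span of the first $r$ left singular vectors of $X$, \eqref{eq:forms} gives $u^\top Gu\ge\frac12\sigma_r^2(X)-\eta\ge2\eta$. By the Courant--Fischer formula, $\mu\ge2\eta>0$.

Now $u^\top Gu\ge\mu$ for unit $u$ in the range of $Q$, and $u^\top Gu\le\mu$ for unit $u$ in its kernel. By \eqref{eq:forms}, $\|X^\top u\|^2\ge\frac23(\mu-\eta)\ge\mu/3$ in the first case, and $\|X^\top u\|^2\le2(\mu+\eta)\le3\mu$ in the second. With $\lambda=\sqrt{\mu/3}$, this says
\begin{equation}\label{eq:split}
\sigma_r(QX)\ge\lambda,\qquad\|(I-Q)X\|\le3\lambda.
\end{equation}

\noindent\textbf{Step 2.} Let $\Pi$ be the projection onto $\row(QX)$, and let $V$ be the projection onto the span of the first $r$ right singular vectors of $X$. Then $\fn{X(I-V)}=\xi$. Both projections have rank $r$, so
\[
\fn{V(I-\Pi)}^2=r-\tr(V\Pi)=\fn{\Pi(I-V)}^2.
\]
The first bound in \eqref{eq:split} gives $\lambda\fn{\Pi W}\le\fn{QXW}$ for every matrix $W$ with $n$ rows. Taking $W=T$ and $W=I-V$, we get
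\[
\lambda\fn{\Pi T}\le\fn{QXT},\qquad\lambda\fn{V(I-\Pi)}\le\xi.
\]
Finally, write $T=V\Pi T+V(I-\Pi)T+(I-V)T$ and use the second bound in \eqref{eq:split}:
\[
\fn{(I-Q)XT}\le3\lambda\fn{\Pi T}+3\lambda\fn{V(I-\Pi)}+\fn{X(I-V)}\le3\fn{QXT}+4\xi.
\]
Since $\fn{XT}\le\fn{QXT}+\fn{(I-Q)XT}$, this proves \eqref{eq:key}.
\end{proof}

\section{Proofs in Section~\ref{sec:tensor}}\label{app:tensor}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $X=X^*$, $\xi=\xi_{\br}$ and $Q_k=U_k^{(0)}U_k^{(0)\top}$. Choose $A\in\mathcal T_{\br}$ with $\fn{X-A}=\xi$. We work on the intersection of the events of Theorem~\ref{thm:matrix} for the three unfoldings and the event of Lemma~\ref{lem:noise}(c). It has probability at least $1-14e^{-p_{\min}}$ and does not depend on $\br$. On it,
\[
N:=\sup\{\langle Z,B\rangle:B\in\mathcal T_{2\br},\ \fn B\le1\}\le C\kappa\sqrt{d_{\br}}.
\]

\noindent\textbf{Step 1.} Let $R=Q_2Q_3$ and $W=U_2^{(0)}\otimes U_3^{(0)}$. The matrices $\M_1(RY)=\M_1(Y)WW^\top$ and $\M_1(Y)W$ have the same left Gram matrix. Hence $\M_1(P_1RY)$ is a rank-$r_1$ truncated SVD of $\M_1(RY)$.

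Put $D=P_1RY-RA$. Both terms lie in $\mathcal T_{\br}$ and in the range of $R$, so $D\in\mathcal T_{2\br}$ and $RD=D$. By \eqref{eq:basic},
\[
\fn D^2\le2\langle RY-RA,D\rangle=2\langle X-A,D\rangle+2\langle Z,D\rangle\le2(\xi+N)\fn D.
\]
Since $(I-P_1)RX=(I-P_1)\{R(X-A)-D\}$, it follows that
\begin{equation}\label{eq:projected}
\fn{Q_2Q_3(I-P_1)X}\le\xi+\fn D\le3\xi+2N.
\end{equation}

\noindent\textbf{Step 2.} We have $\xi_{(r_k)}(\M_k(X))\le\xi$, because $\rank(\M_k(A))\le r_k$. Let $S$ be a product of projections, one on each mode other than $k$. It multiplies $\M_k(X)$ on the right by a projection, so \eqref{eq:snr} and Theorem~\ref{thm:matrix} give
\begin{equation}\label{eq:remove}
\fn{SX}\le4\fn{Q_kSX}+4\xi.
\end{equation}
Apply this with $k=2$ and $S=I-P_1$, and then with $k=3$ and $S=Q_2(I-P_1)$. By \eqref{eq:projected},
\[
\fn{(I-P_1)X}\le16\fn{Q_2Q_3(I-P_1)X}+20\xi\le68\xi+32N.
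\]
By symmetry, the same bound holds for $P_2$ and $P_3$.

\medskip
\noindent\textbf{Step 3.} The tensor $B=P_1P_2P_3Z$ lies in $\mathcal T_{\br}$, so $\fn B^2=\langle Z,B\rangle\le N\fn B$. The identity
\[
X-\widetilde X=(I-P_1)X+P_1(I-P_2)X+P_1P_2(I-P_3)X-B
\]
now gives $\fn{\widetilde X-X}\le204\,\xi+97N$, which proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The preceding proof uses \eqref{eq:snr} only to obtain \eqref{eq:remove}. It therefore suffices to prove \eqref{eq:remove} with $\xi+\omega_{\br}$ in place of $\xi$. Let $s$ be the number of $j\le r_k$ with $\sigma_j^2(\M_k(X))\ge\theta_k$, so that $\xi_{(s)}(\M_k(X))\le\xi+\omega_{\br}$. If $s=0$, then $\fn{SX}\le\fn X\le\xi+\omega_{\br}$. Otherwise, apply Theorem~\ref{thm:matrix} at rank $s$, with the projection $Q_k'$ onto the span of the first $s$ columns of $U_k^{(0)}$, and use $\fn{Q_k'SX}\le\fn{Q_kSX}$.
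\end{proof}

\section{Auxiliary results}\label{app:aux}
The bounds in this appendix are standard; see \citet[Chapter~4]{vershynin} and, for the tensor bound, \citet{han}. We derive all of them from one net argument and two scalar inequalities, valid for every $s>0$.
\begin{itemize}[leftmargin=*]
\item \textbf{Hoeffding} \citep[Proposition~2.6.1 and Theorem~2.6.3]{vershynin}. If $z$ has independent $\mathrm{subGaussian}(0,\kappa^2)$ coordinates and $\|w\|\le1$, then $\|\langle z,w\rangle\|_{\psi_2}\le C\kappa$ and
\[
\mathbb P\big(|\langle z,w\rangle|>C\kappa\sqrt s\big)\le2e^{-s}.
\]
\item \textbf{Bernstein} \citep[Theorem~2.8.1, with Lemma~2.7.7 and centering]{vershynin}. If $(x_j,y_j)$, $j\le n$, are independent pairs with $\|x_j\|_{\psi_2},\|y_j\|_{\psi_2}\le K$, then
\[
\mathbb P\Big(\Big|\sum_{j=1}^n(x_jy_j-\mathbb Ex_jy_j)\Big|>CK^2(\sqrt{ns}+s)\Big)\le2e^{-s}.
\]
\end{itemize}

\begin{lemma}\label{lem:net}
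Let $F$ be a random multilinear form on a product of at most four normed spaces whose dimensions sum to at most $d$. Let $\mathcal B$ be the product of their unit balls. If $\mathbb P(|F(x)|>t)\le2e^{-4d}$ for each $x\in\mathcal B$, then $\mathbb P(\sup_{\mathcal B}|F|>2t)\le2e^{-d}$.
\end{lemma}
\begin{proof}
A maximal $1/8$-separated subset of a unit ball in dimension $q$ is a $1/8$-net, and by comparison of volumes it has at most $17^q$ points. Let $\mathcal N$ be the product of such nets, so that $|\mathcal N|\le17^d\le e^{3d}$. Replacing the arguments of $F$ by net points one at a time gives $\sup_{\mathcal B}|F|\le\max_{\mathcal N}|F|+\frac48\sup_{\mathcal B}|F|$. A union bound over $\mathcal N$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $Z$ have i.i.d.\ $\mathrm{subGaussian}(0,\kappa^2)$ entries of variance $\nu$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
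\item If $Z\in\R^{p\times n}$ and $L\subset\R^n$ is a fixed subspace of dimension at most $p$, then with probability at least $1-2e^{-p}$ we have $\|Zv\|\le C\kappa\sqrt p\,\|v\|$ for all $v\in L$.
\item If $Z\in\R^{p\times n}$, then $\|ZZ^\top-n\nu I\|\le C\kappa^2(\sqrt{pn}+p)$ with probability at least $1-2e^{-p}$.
\item If $Z\in\R^{p_1\times p_2\times p_3}$, then with probability at least $1-2e^{-p_{\min}}$ we have $\langle Z,B\rangle\le C\kappa\sqrt{d_{\br}}\,\fn B$ for all target ranks $\br$ and all $B\in\mathcal T_{2\br}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we apply Lemma~\ref{lem:net}, and check its hypothesis by a scalar inequality with $s=4d$.

(a) Take $F(u,v)=\langle Z,uv^\top\rangle$ on $\R^p\times L$ and $d=2p$, and use Hoeffding's inequality.

(b) Take $F(u,v)=u^\top(ZZ^\top-n\nu I)v$ on $\R^p\times\R^p$ and $d=2p$. Use Bernstein's inequality with $x_j=u^\top z_j$ and $y_j=v^\top z_j$, where $z_j$ is the $j$th column of $Z$. Here $K=C\kappa$ and $\mathbb Ex_jy_j=\nu\,u^\top v$.

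(c) Fix $\br$ and take $F(H,W_1,W_2,W_3)=\langle Z,H\times_1W_1\times_2W_2\times_3W_3\rangle$. Give $H\in\R^{2r_1\times2r_2\times2r_3}$ the Frobenius norm and $W_k\in\R^{p_k\times2r_k}$ the operator norm. The dimensions sum to at most $d=8d_{\br}$. On $\mathcal B$, the tensor paired with $Z$ has Frobenius norm at most one, so Hoeffding's inequality applies. Every $B\in\mathcal T_{2\br}$ with $\fn B\le1$ arises from a point of $\mathcal B$: let $W_k$ be an orthonormal basis of the column space of $\M_k(B)$, padded with zero columns, and let $H=B\times_1W_1^\top\times_2W_2^\top\times_3W_3^\top$. The bound for this $\br$ thus fails with probability at most $2e^{-8d_{\br}}$. Summing over $\br$ gives
\[
\sum_{\br}2e^{-8d_{\br}}\le2\prod_{k=1}^3\sum_{j\ge1}e^{-8p_kj}\le2e^{-p_{\min}}.\qedhere
\]
\end{proof}

\end{document}
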